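# Nearly Gaussian Is Not Enough: Exponential Lower Bounds for Simulation-based Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interacting particle methods for optimal control represent the value function $v_t$ by the density $p_t\propto e^{-v_t}$. They are efficient for linear quadratic problems, where $p_t$ is Gaussian. Their nonlinear extensions rest on a Poincaré inequality or a Gaussian approximation for $p_t$. This paper shows that neither property makes the problem tractable, for any algorithm. Smooth time-invariant problems are constructed in which $\nabla^2v_t$ is within $\delta$ of the identity at every state and time. Yet $\exp(\Omega(\min\{\delta T,\sqrt d\}))$ simulator calls are needed to approximate one optimal control value, or to place one particle in the bulk of $p_0$. Here $d$ is the state dimension and $T$ is the horizon. For known time-varying linear dynamics and uniformly well-conditioned convex value functions, the bound is $\exp(\Omega(\min\{d,T\}))$. With noise in the control channel it is $\exp(\Omega(\min\{d,\sqrt T\}))$.

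## 1. Introduction

Simulation-based control seeks the optimal policy of a model that can be evaluated but not inspected. The problem considered here is

$$
\min_u\ \int_0^T\Big(\tfrac12|c(x_t)|^2+\tfrac12|u_t|^2\Big)dt+g(x_T),\qquad \dot x_t=a(x_t)+b(x_t)u_t,\quad x_t\in\mathbb R^d. \tag{1}
$$

Its Hamilton–Jacobi–Bellman (HJB) equation is

$$
\partial_tv+\tfrac12|c|^2+a\cdot\nabla v-\tfrac12|b^\top\nabla v|^2=0,\qquad v_T=g. \tag{2}
$$

When the value function is a classical solution, the optimal policy is

$$
\varphi_t=-b^\top\nabla v_t=b^\top\nabla\log p_t,\qquad p_t\propto e^{-v_t}.
$$

Joshi, Taghvaei, Mehta and Meyn [1] proposed to approximate $p_t$ by interacting particles. In the linear quadratic (LQ) case their algorithm is a dual ensemble Kalman filter (EnKF). In the nonlinear case they give a mean-field process with law $p_t$. Its drift involves a Poisson equation, which is well posed when $p_t$ satisfies a Poincaré inequality [2]. Their implementable algorithm replaces $p_t$ by a Gaussian. The aim is to bring to control the success of the EnKF in high dimension.

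The hardness of general nonlinear control says little about this program. The usual hard examples hide a narrow minimum, and their densities $p_t$ are far from log-concave. The relevant question is the following.

*If $p_t$ is log-concave and nearly Gaussian at all times, does a number of simulator calls polynomial in $d$ and $T$ suffice?*

The answer is no, even with more access to the model than is assumed in [1].

**Assumption 1.**

1. The functions $a,b,g$ are known completely.
2. A query at a point $x$ returns the germ of $c$ at $x$, and hence its value and all its derivatives.
3. The algorithm may be adaptive and randomized. Only queries are counted.

An algorithm with $N$ particles and $M$ time steps makes $NM$ queries, whatever interaction it uses.

### 1.1 Contributions of this paper

**1.** Theorem 1 gives a lower bound $\exp(\Omega(\min\{\delta T,\sqrt d\}))$ for the time-invariant problem (1), under the promise that $\|\nabla^2v_t-I\|\le\delta$ everywhere.

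**2.** Theorem 2 gives lower bounds exponential in $d$, at polynomial horizons, for time-varying linear dynamics with uniformly convex value functions. It covers deterministic control and the stochastic setting of path integral control.

**3.** Both follow from one construction: a sequence of $K$ strongly convex decisions, in which the first cannot be found without solving exponentially many others.

### 1.2 Literature review

**(i) Particle methods.** Error bounds for the dual EnKF in LQ problems appear in [1, 3]. For LQ problems, [4] shows that an interacting particle system has error polynomial in $d$, while the error of path integral importance sampling is exponential. It also notes the absence of nonlinear guarantees. In filtering, [5] bounds the error of the mean-field EnKF by the distance of the true filter from Gaussians, with a constant that depends on the number of steps.

**(ii) Lower bounds for control and sampling.** Exponential lower bounds are known for general Markov decision problems [6, 7], for problems with linearly realizable action values [8], and for sampling non-log-concave densities [9]. To my knowledge, none applies under the convexity promises made here.

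**(iii) Hiding information from an oracle.** Chains of random hidden directions are standard in optimization lower bounds [10, 11]. Concealing a linear function on a thin equatorial slab is an idea from approximately convex optimization [12, 13]. A tree in which each secret is obtained from those of its children is reminiscent of recursive Fourier sampling [14]. The new step here is to let dynamic programming restore what was concealed, so that the value function stays smooth and convex.

### 1.3 Paper outline

Section 2 contains the main result and the construction. Section 3 treats linear dynamics and noise, and Section 4 concludes. The proofs are in the Appendices.

**Notation.** Norms are Euclidean or operator norms. Write $[f]=|\nabla f|+\|\nabla^2f\|$, and $[f]_p$ when only derivatives in $p$ are taken. The letters $C$ and $\gamma$ denote large and small positive absolute constants, which may change between occurrences.

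Fix a smooth nonincreasing $\omega:\mathbb R\to[0,1]$ with $\omega=1$ on $(-\infty,1]$, $\omega=0$ on $[2,\infty)$ and $\int_1^2\omega=\frac12$. Put $\chi_r(z)=\omega(|z|/r)$. In every dimension, $\|\nabla^j\chi_r\|\le Cr^{-j}$ for $j\le2$.

## 2. Nearly Gaussian problems

### 2.1 Main result

The algorithm is given a state $x^\circ$. It returns a control $\hat u$ and a particle $\hat x$. The *bulk* of $p_0$ is the ball about its mode $x^*$ with radius $10(\int|x-x^*|^2p_0\,dx)^{1/2}$. This ball has $p_0$-probability at least $0.99$.

**Definition 1.** A family of problems differing only in $c$ is *$q$-hard at $x^\circ$* if the following holds. For every algorithm making at most $q$ queries, there is a member of the family for which, with probability at least $1-1/q$,

$$
|\hat u-\varphi_0(x^\circ)|\ge0.9\,|\varphi_0(x^\circ)|\ge\sqrt d
\qquad\text{and}\qquad \hat x\text{ is outside the bulk of }p_0 .
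$$

The first conclusion says that the algorithm does hardly better than returning zero.

**Theorem 1.** *There are absolute constants $C,\gamma>0$ with the following property. Let $0<\delta\le\frac12$, $d\ge C$ and $T\ge C/\delta$. There exist a state $x^\circ$ and a family of problems (1), with common $a,b$ and with $g(x)=\frac12|x|^2$, such that:*

1. *The functions $a,b,c$ are smooth and $C$-Lipschitz, and $\|b\|\le C$. Also $|a(0)|,|c(0)|,|x^\circ|\le(dT)^C$.*
2. *Each value function is smooth and satisfies*

$$
(1-\delta)I\preceq\nabla^2v_t(x)\preceq(1+\delta)I,\qquad 0\le t\le T,\ x\in\mathbb R^d. \tag{3}
$$

3. *The family is $\exp(\gamma\min\{\delta T,\sqrt d\})$-hard at $x^\circ$.*

### 2.2 Construction

Let $F$ be a random unit vector. The function $\frac12|y|^2-\varepsilon\langle y,F\rangle$ is minimized at $\varepsilon F$. Remove the part of its linear term that lies in a thin slab about $F^\perp$. The remainder is independent of $F$ on almost all of the unit ball, and the removed piece has very small amplitude.

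Now add the removed piece to the cost of the *next* decision, inside a small bump centered at that decision's minimizer. Dynamic programming passes through this minimizer and restores the piece. An algorithm sees the piece only after it has solved the next decision. Each decision will have two hidden vectors, whose pieces go to two different next decisions, so the work doubles at every level.

**Step 1. A tree of decisions.** Fix integers $n\ge K\ge3$ and small numbers $\varepsilon,\beta>0$. A decision is a point $\xi=(h,y^0,y^1)$ of $E=\mathbb R^{3n}$. Write $y=(y^0,y^1)$.

To each binary word $\sigma$ of length $|\sigma|<K$, assign a known address $H_\sigma\in\mathbb R^n$ with $|H_\sigma|\le18$. Take $H_\emptyset=0$, and let addresses of distinct words of equal length be at distance at least $9$. This is possible because a maximal $9$-separated subset of the ball has at least $2^n$ points. The *cell* of $\sigma$ is $\{|h-H_\sigma|\le4,\ |y|\le4\}$.

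To each word with $1\le|\sigma|\le K$, assign a hidden unit vector $F_\sigma\in\mathbb R^n$. For $|\sigma|<K$ and $i\in\{0,1\}$, define

$$
\begin{aligned}
r_{\sigma i}(\xi)&=\langle y^i,F_{\sigma i}\rangle, &
m_\sigma&=(H_\sigma,\varepsilon F_{\sigma0},\varepsilon^3F_{\sigma1}),\\
\mathsf a_{\sigma0}(\xi)&=\varepsilon\chi_1(h-H_\sigma)\chi_1(y), &
\mathsf a_{\sigma1}&=\varepsilon^2\mathsf a_{\sigma0}\,\big(1-\omega(4r_{\sigma0}/\varepsilon)\big),\\
\psi_{\sigma i}&=-\mathsf a_{\sigma i}\,r_{\sigma i}\,\chi_\beta(r_{\sigma i}).
\end{aligned}
$$

The functions $\psi_{\sigma i}$ are the removed pieces. Let $Z_k=\sum_{|\sigma|=k}\psi_\sigma$ and $Z_0=0$. A decision selects the next address through the maps $\Pi_0=0$ and, for $1\le k<K$,

$$
\Pi_k(\xi)=\sum_{|\sigma|=k-1}\chi_2(h-H_\sigma)\chi_2(y)
\Big(\omega(8r_{\sigma0}/\varepsilon)H_{\sigma0}+\big(1-\omega(8r_{\sigma0}/\varepsilon)\big)H_{\sigma1}\Big).
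$$

Let $\eta\in E$ denote the previous decision, and let $\mu\in[0,1]$ be a strength parameter. For $1\le k\le K$, set

$$
\begin{aligned}
f_k(\mu,\eta,\xi)={}&\frac{\mu^2}2\Big(|\Pi_{k-1}(\eta)|^2+\sum_{|\sigma|=k}\mathsf a_\sigma(\xi)^2\Big)\\
&-\mu\Big(\chi_{1/\varepsilon}(\xi)\langle h,\Pi_{k-1}(\eta)\rangle+\sum_{|\sigma|=k}\mathsf a_\sigma(\xi) r_\sigma(\xi)\Big).
\end{aligned}
$$

The pieces removed at level $k-1$ are put back by

$$
Q_1=0,\qquad Q_k(\eta,\xi)=\sum_{|\sigma|=k-1}\psi_\sigma(\eta)\,\chi_{\varepsilon^3/4}(\xi-m_\sigma)\quad(k\ge2).
$$

**Proposition 1.** *There is an absolute $\varepsilon>0$, and for each $\vartheta\in(0,1]$ there is $\beta\in(0,\varepsilon^3/2]$, such that the following hold for all $n,K,k$ and all hidden vectors. Put $R_0=2/\varepsilon$ and $\bar r=\varepsilon^3/8$.*

*(P1) The functions $f_k,Z_k,Q_k$ are smooth. They and their first two derivatives are bounded by a constant depending only on $\vartheta$. Their gradient in either block, $\eta$ or $\xi$, vanishes when that block has norm at least $R_0$.*

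*(P2) $\|\nabla_\xi^2f_k\|+\vartheta^{-2}\|\nabla_\xi^2Q_k\|\le\frac18$.*

*(P3) There is a smooth map $M_k(e;\mu,\eta)$ that is a volume-preserving diffeomorphism of $E$ in $e$. It satisfies $|M_k-e|\le19$ and $\|\partial_eM_k-I\|\le\frac12$. Its first two derivatives are bounded by an absolute constant, independent of $\vartheta$. For $|e|\le\bar r$ and $\xi=M_k(e;\mu,\eta)$,*

$$
\tfrac12|\xi|^2+f_k(\mu,\eta,\xi)=\tfrac12|e|^2,
\qquad\text{and, if }\mu=1,\quad Q_k(\eta,\xi)=Z_{k-1}(\eta). \tag{4}
$$

*Moreover $M_1(0;1,\eta)=m_\emptyset$.*

The proof is in Appendix A. The second identity in (4) is the restoration of the removed pieces.

**Step 2. The first decision is hidden.** A *basic query* $(k,\eta,\xi)$ returns the germs at $(\eta,\xi)$ of $Q_k$ and of $f_k(\mu,\eta,\xi)-\mu Z_k(\xi)$ for all $\mu$. If $k=K$, it also returns the germ of $Z_K$ at $\xi$.

**Proposition 2.** *Let $\alpha\in(0,1)$ and $n\ge C_{\alpha,\beta}K$. Let the hidden vectors be independent and uniform on the sphere. Suppose an algorithm makes fewer than $2^{K-2}$ basic queries and returns two vectors in $E$. With probability at least $1-2^{-K}$, each returned vector $z$ satisfies*

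$$
|\langle z,m_\emptyset\rangle|\le\alpha|z|\,|m_\emptyset| .
$$

The proof is in Appendix B.

**Step 3. Embedding in a control problem.** The state stores $K$ decisions and a clock, and the decisions are controlled one after another. The difficulty is that (3) must hold at every state, including those where future decisions have large initial values or the clock is wrong. Future decisions are contracted toward zero, and the control is switched off while they are large. The parameter $\mu$ keeps the problem regular when the clock is wrong. The details are in Appendices C and D.

### 2.3 Remarks

**1. Poisson equation.** By (3) and the Brascamp–Lieb inequality [15], every $p_t$ has Poincaré constant at most $1/(1-\delta)$. The hypothesis behind the Poisson equation of [1] therefore holds with almost the Gaussian constant. Nevertheless, no implementation of the mean-field process that makes $q$ queries has a policy error bound $\mathrm{poly}(d,T)\,q^{-\kappa}$ on this class, for any fixed $\kappa>0$.

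**2. Gaussian approximation.** The Gaussian logarithmic Sobolev inequality and (3) give $\mathrm{KL}(p_t\,\|\,\mathcal N(x_t^*,I))\le\delta^2d$, where $x_t^*$ is the mode. Take $\delta=d^{-j}$ and $T=d^{j+1}$, with $j\ge1$. Then every $p_t$ is within total variation distance $d^{1/2-j}$ of a Gaussian with identity covariance. Locating that Gaussian at time zero still takes $e^{\gamma\sqrt d}$ queries.

**3. Local minima.** By the classical verification identity, the excess cost of a control is $\frac12\|w\|_{L^2}^2$, where $w_t=u_t-\varphi_t(x_t)$. The derivative of $u\mapsto w$ is the identity plus a Volterra operator, so it is invertible. Every stationary control in the hard problems is therefore globally optimal.

### 2.4 Comparison to literature

A density satisfying (3) can be sampled with polynomially many evaluations of $\nabla v_t$ [16]. A recent lower bound for well-conditioned potentials in that model is $\exp(\Omega(\log^{1/3}d))$ [17]. In control, the oracle gives the data of (2) and not its solution. Theorem 1 shows that this difference can cost $e^{\gamma\sqrt d}$ queries.

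The separation in [4] compares two particular algorithms on LQ problems. Theorem 1 applies to all algorithms. It shows that polynomial complexity does not extend from LQ problems to any neighborhood of the form (3) with $\delta$ inverse polynomial in $d$.

## 3. Linear dynamics and noise

If the data may depend on time, the dynamics can be linear and the exponent improves from $\sqrt d$ to $d$. Consider

$$
dX_t=A_tX_t\,dt+B_t\big(u_t\,dt+\sqrt\nu\,d\mathsf W_t\big), \tag{5}
$$

where $\mathsf W$ is a standard Wiener process and $0\le\nu\le1$. The objective is the expectation of the cost in (1), with state cost $\ell_t=\frac12|c_t|^2$. A query now specifies both $t$ and $x$.

**Theorem 2.** *There are absolute constants $C,\gamma>0$ with the following property. For $d,T\ge C$ and $\nu\in[0,1]$, there is a family of problems (5), with common $A_t,B_t$ and with $g(x)=\frac12|x|^2$, such that:*

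1. *The data are piecewise constant in time. The matrices $A_t,B_t$ are diagonal, with norms at most $2$. Each $\ell_t$ is smooth, with $\|\nabla^2\ell_t\|\le C$ and $\ell_t(0)\le Cd$.*
2. *Each value function is $C^2$ in $x$, and $C^{-1}I\preceq\nabla^2v_t(x)\preceq CI$ for all $t,x$.*
3. *The family is $q$-hard at the origin, where*

$$
q=\exp(\gamma\min\{d,T\})\ \text{ if }\nu=0,\qquad q=\exp(\gamma\min\{d,\sqrt T\})\ \text{ if }\nu>0 .
$$

The proof is in Appendix E. It reuses two registers instead of storing all the decisions. The bound for $\nu=0$ uses length scales that shrink geometrically in time. The bound for $\nu>0$ and Theorem 1 use no small scales.

**Comparison with literature.** For $\nu=1$, the function $e^{-v_t}$ solves the linear Feynman–Kac equation of path integral control [18]. Interacting particles are proposed in [3, 4] as a remedy for the weight collapse of importance sampling in this setting. By Theorem 2, no remedy has polynomial complexity on the whole class, even when all the normalized solutions $p_t$ are uniformly strongly log-concave. The running costs in the theorem are nonconvex, so it does not concern convex control problems.

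## 4. Conclusions

Regularity of the density $e^{-v_t}$ does not determine the cost of computing it. Smoothness, log-concavity, a dimension-free Poincaré inequality and closeness to a Gaussian can hold together at every time, while the query complexity is superpolynomial. A polynomial guarantee for a nonlinear particle method must use further structure, for example incremental stability of the optimal closed loop.

The bounds are worst-case and asymptotic, and they require the horizon to grow with the dimension. Two questions are left open. The first is whether $\sqrt d$ can be replaced by $d$ in Theorem 1. The second is whether a similar bound holds for a stationary regulator whose cost vanishes at an equilibrium.

## Appendix A. Proof of Proposition 1

Cells of words of equal length are disjoint, so only one cell contributes to each sum near a given point. On a cell, $|r_{\sigma i}|\le4$. If $1/\varepsilon\ge23$, all cells lie in the ball of radius $1/\varepsilon$. This gives (P1).

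The function $\mathsf a_{\sigma0}$ and its first two derivatives are $O(\varepsilon)$. The $j$th derivative of $\mathsf a_{\sigma1}$ is $O(\varepsilon^{3-j})$. Since $|\Pi_{k-1}|\le18$, the $\xi$-Hessian of $\chi_{1/\varepsilon}(\xi)\langle h,\Pi_{k-1}\rangle$ is $O(\varepsilon)$. Hence $\|\nabla_\xi^2f_k\|\le\frac1{16}$ for small $\varepsilon$. Also $|\psi_\sigma|\le2\beta$, so $\|\nabla_\xi^2Q_k\|\le C\beta\varepsilon^{-6}$. A small $\beta$ now gives (P2).

Let $\bar{\mathsf a}_{\sigma i}$ be $\mathsf a_{\sigma i}$ with the factor $\chi_1(y)$ omitted. For $e=(e_h,e_0,e_1)$, define $M_k=(h,y^0,y^1)$ successively by

$$
h=e_h+\mu\Pi_{k-1}(\eta),\qquad
y^0=e_0+\mu\sum_\sigma\bar{\mathsf a}_{\sigma0}(h)F_{\sigma0},\qquad
y^1=e_1+\mu\sum_\sigma\bar{\mathsf a}_{\sigma1}(h,y^0)F_{\sigma1},
$$

with sums over $|\sigma|=k-1$. This map is triangular with unit Jacobian determinant, and it does not involve $\beta$. It satisfies $|M_k-e|\le18+2\varepsilon$ and $\|\partial_eM_k-I\|\le C\varepsilon$.

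For $|e|\le\bar r$ we have $\chi_1(y)=\chi_{1/\varepsilon}(\xi)=1$. Completing three squares gives the first identity in (4).

For the second identity, suppose $\psi_{\sigma i}(\eta)\ne0$ with $|\sigma i|=k-1$. Both $\chi_2$ factors in the $\sigma$ term of $\Pi_{k-1}(\eta)$ then equal one. If $i=0$, then $r_{\sigma0}(\eta)\le2\beta\le\varepsilon/8$. If $i=1$, then $r_{\sigma0}(\eta)>\varepsilon/4$. In both cases $\Pi_{k-1}(\eta)=H_{\sigma i}$, so $M_k(0;1,\eta)=m_{\sigma i}$.

For $|e|\le\bar r$ it follows that $|M_k-m_{\sigma i}|\le\frac32\bar r\le\varepsilon^3/4$. The bump multiplying $\psi_{\sigma i}(\eta)$ in $Q_k$ thus equals one. This proves (4). The formula for $M_1(0;1,\eta)$ is immediate. ∎

## Appendix B. Proof of Proposition 2, and a reduction

Consider a basic query $(k,\eta,\xi)$. Let $\sigma$ be the word of length $k-1$ whose cell contains $\xi$. Let $\sigma'$ be the word of length $k-2$ whose cell contains $\eta$. If either word does not exist, the corresponding terms vanish near the query.

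Say that the query *hits* $F_{\sigma i}$ if $|r_{\sigma i}(\xi)|\ge\beta$. Say that it hits $F_{\sigma'i}$ if $|r_{\sigma'i}(\eta)|\ge\beta$.

Hidden vectors enter $f_k-\mu Z_k$ only through expressions of the forms

$$
\omega(8r/\varepsilon),\qquad\omega(4r/\varepsilon),\qquad r\,(1-\chi_\beta(r)).
$$

These equal $1,1,0$ when $|r|<\beta$. The germ of $Q_k$ is zero unless both $F_{\sigma0}$ and $F_{\sigma1}$ are hit, because both are hit throughout the support of $\chi_{\varepsilon^3/4}(\xi-m_\sigma)$. The answer is therefore determined by:

- the list of hit vectors and their values;
- the vector $F_\sigma$, if $k\ge2$ and both $F_{\sigma0},F_{\sigma1}$ are hit;
- the vectors $F_{\sigma0},F_{\sigma1}$, if $k=K$.

Run the algorithm against a simulated oracle that keeps a set of *disclosed* vectors. If $k=K$, the oracle first discloses $F_{\sigma0},F_{\sigma1}$. Next, if $\sigma\ne\emptyset$ and both $F_{\sigma0},F_{\sigma1}$ are disclosed, it discloses $F_\sigma$. It then answers as though no undisclosed vector were hit.

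The simulated transcript depends only on the disclosed vectors and the algorithm's randomness. Conditionally on these, the undisclosed vectors remain independent and uniform. The true and simulated runs agree until an undisclosed vector is hit.

For a unit vector $z$, the spherical cap bound [19] is $\mathsf P(|\langle z,F\rangle|\ge t)\le2e^{-nt^2/2}$. Each query concerns at most four vectors, and $|y|\le4$ on cells. The runs therefore differ with probability at most $8\cdot2^{K-2}e^{-n\beta^2/32}$.

A vector of length-one index is disclosed only after its $2^{K-1}$ descendants of length $K$. Each query discloses at most two of these. Thus $F_0$ and $F_1$ remain undisclosed.

For an output $z=(z_h,z^0,z^1)$ of the simulated run, both inequalities $|\langle z^i,F_i\rangle|\le\alpha|z^i|$ hold except with probability $4e^{-n\alpha^2/2}$. By Cauchy–Schwarz they imply the claimed inequality. The total failure probability is at most $2^{-K}$ when $n\ge C_{\alpha,\beta}K$. ∎

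Regard $m_\emptyset$ as lying in a fixed block of coordinates of the state or control space. Call a vector *$\alpha$-aligned* if it is a positive multiple of $m_\emptyset+e$, with $|e|\le\alpha|m_\emptyset|$.

**Lemma 1.** *Consider a family of problems indexed by the hidden vectors, in which each query can be answered by $J$ basic queries. Suppose $L^{-1}I\preceq\nabla^2v_0\preceq LI$, and put $\alpha=1/(10L^2)$. Suppose $-\nabla v_0(x^\circ)$ and $\varphi_0(x^\circ)$ are $\alpha$-aligned, with norms at least $20L^{3/2}\sqrt d$. If $n\ge C_{\alpha,\beta}K$, the family is $q$-hard at $x^\circ$ for $1\le q<2^{K-2}/J$.*

*Proof.* Apply Proposition 2 to the relevant blocks of $\hat u$ and $\hat x-x^\circ$. On the resulting event, the cosine between either vector and any $\alpha$-aligned vector is at most $3\alpha$. Hence

$$
|\hat u-\varphi_0(x^\circ)|\ge\sqrt{1-9\alpha^2}\,|\varphi_0(x^\circ)|\ge0.9|\varphi_0(x^\circ)| .
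$$

Put $z=-\nabla v_0(x^\circ)$. The Hessian bounds give $\langle x^*-x^\circ,z\rangle\ge|z|^2/L$ and $|x^*-x^\circ|\le L|z|$. If $|\hat x-x^*|\le|z|/(2L)$, the cosine between $\hat x-x^\circ$ and $z$ would be at least $1/(3L^2)>3\alpha$. Therefore $|\hat x-x^*|>10\sqrt{Ld}$.

Integration by parts gives $\int\langle x-x^*,\nabla v_0\rangle p_0\,dx=d$, so $\int|x-x^*|^2p_0\,dx\le Ld$. Thus $\hat x$ is outside the bulk. Averaging over the hidden vectors yields the required member of the family. ∎

## Appendix C. Stability of one decision

Let $\Psi(\xi,p)$ be $C^2$, with bounded Hessian, and uniformly strongly convex in $\xi\in E$. Define

$$
\mathcal M_0\Psi=\min_\xi\Psi,\qquad
\mathcal M_\nu\Psi=-\nu\log\int e^{-\Psi/\nu}d\xi\quad(\nu>0).
$$

Let $\xi^*$ be the minimizer. Let $\mathsf E$ denote expectation under the density proportional to $e^{-\Psi/\nu}$, or evaluation at $\xi^*$ if $\nu=0$. Then $\mathcal M_\nu\Psi$ is $C^2$, its gradient is $\mathsf E\Psi_p$, and

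$$
\mathsf E\big(\Psi_{pp}-\Psi_{p\xi}\Psi_{\xi\xi}^{-1}\Psi_{\xi p}\big)\preceq\nabla^2\mathcal M_\nu\Psi\preceq\mathsf E\Psi_{pp}. \tag{6}
$$

For $\nu=0$, the first relation is an equality by the implicit function theorem. For $\nu>0$, the Hessian equals $\mathsf E\Psi_{pp}-\nu^{-1}\mathrm{Cov}(\Psi_p)$. Then (6) follows from the Brascamp–Lieb inequality [15], which states that $\mathrm{Var}(f)\le\nu\,\mathsf E\langle\nabla f,\Psi_{\xi\xi}^{-1}\nabla f\rangle$.

**Lemma 2.** *Suppose $\Psi_{\xi\xi}\succeq\frac14I$ and $\|\nabla^2\Psi\|\le L$. Let $M(e,p)$ be a volume-preserving diffeomorphism in $e$, with $\|\partial_eM-I\|\le\frac12$ and first two derivatives bounded by $L$. Suppose that, for $|e|\le\bar r$,*

$$
\Psi(M(e,p),p)=\tfrac12|e|^2+\Theta(e,p),\qquad[\Theta]\le\mathsf g\le\bar r/8 .
$$

*Then $|\xi^*-M(0,p)|\le2\mathsf g$ and $[\mathcal M_0\Psi]\le2\mathsf g$. If $0<\nu\le\bar r^2/(192n)$, then also*

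$$
[\mathcal M_\nu\Psi]\le2\mathsf g+C_Le^{-\gamma/\nu},\qquad|\mathsf E\xi-\xi^*|\le\sqrt{12n\nu}.
$$

*Proof.* Put $\tilde\Psi(e,p)=\Psi(M(e,p),p)$. Its $e$-gradient points outward on $|e|=\bar r$, so it has an interior critical point $e^*$, and $|e^*|\le\mathsf g$. Convexity of $\Psi$ gives $\xi^*=M(e^*,p)$. The gradient and Hessian of $\mathcal M_0\Psi$ are $\Theta_p$ and $\Theta_{pp}-\Theta_{pe}(I+\Theta_{ee})^{-1}\Theta_{ep}$, evaluated at $e^*$. This proves the first two claims.

For $\nu>0$, integration by parts gives $\mathsf E|\xi-\xi^*|^2\le12n\nu\le\bar r^2/16$. Concentration for strongly log-concave measures [20] gives

$$
\mathsf P\big(|\xi-\xi^*|\ge\bar r/4+t\big)\le e^{-t^2/(8\nu)} .
$$

Since $|e-e^*|\le2|\xi-\xi^*|$, it follows that

$$
\mathsf E\big((1+|e|)^2\mathbf 1_{|e|>\bar r}\big)\le Ce^{-\gamma/\nu}. \tag{7}
$$

Volume preservation gives $\mathcal M_\nu\Psi=\mathcal M_\nu\tilde\Psi$. The law of $\xi$ has Poincaré constant at most $4\nu$, so the law of $e$ has constant at most $16\nu$. Differentiating under the integral therefore gives

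$$
[\mathcal M_\nu\Psi]\le\mathsf E\big(|\tilde\Psi_p|+\|\tilde\Psi_{pp}\|+16\|\tilde\Psi_{pe}\|^2\big).
$$

On $|e|\le\bar r$ the integrand is at most $\mathsf g+16\mathsf g^2\le2\mathsf g$. The full gradient of $\Psi$ at $(M(0,p),p)$ is bounded by $C_L$, and its Hessian is bounded by $L$. Hence the integrand is everywhere at most $C_L(1+|e|)^2$. Now apply (7). ∎

## Appendix D. Proof of Theorem 1

Use Proposition 1 with $\vartheta=1$. Take $n=\lceil C_{\alpha,\beta}K\rceil$ with $\alpha=1/40$, and $K=\lfloor\gamma_1\min\{\delta T,\sqrt d\}\rfloor$. The absolute constant $\gamma_1$ is small enough that $1+3nK\le d$. Unused coordinates have no dynamics and no running cost. Write $x=(\xi_1,\dots,\xi_K)\in E^K$.

**Step 1. Nested costs.** For $\lambda\in\mathbb R$, let $\mu_k(\lambda)=1-\omega(\lambda-K+k+1)$. This rises from $0$ to $1$ on $[K-k,K-k+1]$. In particular, $\mu_{k-1}>0$ implies $\mu_k=1$. Put $\xi_0=0$, $\Phi_0=0$ and

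$$
\Phi_k=\sum_{j\le k}\Big(f_j(\mu_j,\xi_{j-1},\xi_j)-\mu_jZ_j(\xi_j)+\mu_{j-1}Q_j(\xi_{j-1},\xi_j)\Big)+\mu_kZ_k(\xi_k).
$$

Then

$$
\Phi_k-\Phi_{k-1}=f_k+\mu_{k-1}(Q_k-Z_{k-1}). \tag{8}
$$

Each block appears in boundedly many terms, and only one $\mu_j$ varies at a given $\lambda$. By (P1) and (P2), there is an absolute $\Lambda$ with

$$
|\Phi_k|\le\Lambda K,\qquad\|\nabla^2\Phi_k\|\le\Lambda,\qquad|\nabla_{\xi_k}\Phi_k|\le\Lambda,\qquad\|\nabla^2_{\xi_k}\Phi_k\|\le\tfrac18 .
$$

In Steps 1–3, $\nabla$ includes the variable $\lambda$. The function $\Phi_K$ vanishes for $\lambda\le0$ and is independent of $\lambda$ for $\lambda\ge K$. Its germ at any point is determined by $K$ basic queries.

**Step 2. Dynamic programming.** At level $k$, write $p=(\lambda,\xi_1,\dots,\xi_k)$ and $z=(\xi_{k+1},\dots,\xi_K)$. Let $\rho>0$ be a small absolute constant. Starting from $W_K=\Phi_K$, define for $0\le\theta\le2$

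$$
U_k(\theta,\lambda,x)=\min_{u\in E}\Big(\tfrac12|u|^2+W_k\big(\lambda,\xi_{<k},\ \xi_k+\sqrt\theta\,\chi_1(z)u,\ \rho z\big)\Big),\qquad W_{k-1}=U_k(1,\cdot). \tag{9}
$$

We claim that there are constants $\Lambda_1,\Lambda_2,z_0$, independent of $\rho$, such that for small $\rho$

$$
\|\nabla^2W_k\|\le\Lambda_1\ \text{ everywhere},\qquad
[W_k-\Phi_k]_p\le\Lambda_2|z|\ \text{ for }|z|\le z_0 . \tag{10}
$$

We also claim the first bound for $U_k(\theta,\cdot)$. The conditions on $\rho$ are $2\rho\le z_0$, $16\rho\Lambda_2\le1$ and $2\rho\Lambda_1\le1$.

The bounds (10) hold for $k=K$ if $\Lambda_1\ge\Lambda$. Assume them at level $k$, and put $\tilde W(p,z)=W_k(p,\rho z)$.

On $|z|>2$ we have $U_k=\tilde W$, so the Hessian bound is inherited.

On $|z|\le2$, (10) gives $[\tilde W-\Phi_k]_p\le\frac18$. Each Hessian block of $\tilde W$ involving $z$ has norm at most $\rho\Lambda_1\le\frac12$. Therefore

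$$
\|\nabla^2_{\xi_k}\tilde W\|\le\tfrac14,\qquad|\nabla_{\xi_k}\tilde W|\le\Lambda+1,\qquad\|\nabla^2\tilde W\|\le\Lambda+2 .
$$

The objective in (9) is thus $\frac12$-strongly convex in $u$, and its minimizer has norm at most $2(\Lambda+1)$. At the minimizer, the full Hessian of the objective is bounded in terms of $\Lambda$ alone. The Schur complement formula then bounds $\|\nabla^2U_k\|$ in terms of $\Lambda$ alone. Take $\Lambda_1$ to be this bound.

For the second part of (10), denote the initial value of block $k$ by $\zeta$, and suppose $|(\zeta,z)|\le z_0\le1$. Then $\chi_1(z)=1$ and

$$
W_{k-1}-\Phi_{k-1}=\tfrac12|\zeta|^2+\min_{\xi_k}\Big(\tfrac12|\xi_k|^2+\Phi_k-\Phi_{k-1}-\langle\zeta,\xi_k\rangle+(\tilde W-\Phi_k)\Big).
$$

Hold $(\zeta,z)$ fixed. Apply Lemma 2 with parameter $(\lambda,\xi_{<k})$ and $M=M_k(e;\mu_k,\xi_{k-1})$. By (4) and (8), $\Theta$ consists of the last two terms evaluated at $\xi_k=M$. Hence, for an absolute $C_1\ge1$,

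$$
[\Theta]\le C_1(|\zeta|+\Lambda_2\rho|z|)\le2C_1|(\zeta,z)| .
$$

The choices $z_0=\bar r/(16C_1)$ and $\Lambda_2=4C_1$ close the induction.

The optimal endpoint $\xi'$ in (9) solves $\xi'=\xi_k-\theta\chi_1(z)^2\nabla_{\xi_k}\tilde W(\xi')$. By the implicit function theorem, $U_k$ is smooth in all variables, including at $\theta=0$. The envelope theorem gives

$$
\partial_\theta U_k=-\tfrac12\chi_1(z)^2|\nabla_{\xi_k}U_k|^2. \tag{11}
$$

When $(\zeta,z)=0$, the minimizer is exactly $M_k(0;\mu_k,\xi_{k-1})$. Repeated use of the envelope theorem gives

$$
\nabla_{\xi_1}W_0(K,0)=-m_\emptyset,\qquad|\nabla_{\xi_j}W_0(K,0)|\le19\rho^{j-1}. \tag{12}
$$

**Step 3. Behavior far from the origin.** For $j\le k$,

$$
\nabla_{\xi_j}U_k=0\quad\text{when }|\xi_j|\ge R_0 . \tag{13}
$$

Indeed, $\Phi_K$ has this property in every block. It passes through (9) for $j<k$, because $\xi_j$ is only a parameter. For $j=k$ and $|\xi_k|\ge R_0$, the point $u=0$ is critical and hence optimal, so the property passes through again.

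Minimization preserves the bound $|U_k|\le\Lambda K$. With the Hessian bound, this gives $|\nabla U_k|\le CK$. Let $X_j=\xi_j\cdot\nabla_{\xi_j}$. We claim

$$
|X_jU_k|+|\nabla X_jU_k|+|X_iX_jU_k|\le CK\qquad\text{for all }i,j. \tag{14}
$$

On $|z|\le2$, this follows from (13) and the gradient and Hessian bounds, since only blocks of norm at most $R_0$ contribute. On $|z|>2$, it is inherited from $W_k$ with the same constant. This is because the $X_j$ commute with the substitution $z\mapsto\rho z$, and that substitution does not increase gradients.

**Step 4. Continuous time.** Let $\tau\in\mathbb R$ be a clock. For $k\ge2$, let $\varpi_k$ be translates of one smooth function, supported in $(k-1,k)$, with $\int\varpi_k^2=1$. Let $\varpi_1$ be smooth, even and supported in $(-1,1)$, with $\varpi_1(0)=1$ and $\int_0^1\varpi_1^2=1$. Set

$$
\bar\varsigma=\log(1/\rho),\qquad\varsigma_1=0,\qquad\varsigma_j(\tau)=\bar\varsigma\,\omega(\tau-j+3)\ \ (j\ge2),\qquad
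\Delta_j(\tau)=\exp\Big(-\int_\tau^\infty\varsigma_j\Big).
$$

Let $\Gamma_k(\tau)$ multiply block $j$ by $1$ if $j\le k$, and by $\Delta_j(\tau)\rho^{k-j}$ if $j>k$. Then $\|\Gamma_k(\tau)\|\le\rho^{-2}$ for $\tau\le k$. Define

$$
W(\tau,\lambda,x)=U_k\Big(\int_\tau^\infty\varpi_k^2,\ \lambda,\ \Gamma_k(\tau)x\Big)\qquad(k-1\le\tau\le k).
$$

Use the formula with $k=1$ for all $\tau\le1$, and put $W=\Phi_K$ for $\tau\ge K$. Near $\tau=k$, both adjacent definitions equal $W_k$ evaluated with block $j>k$ multiplied by $\Delta_j(\tau)\rho^{k+1-j}$. Hence $W$ is smooth.

By Step 2, the Hessian of $W$ in $(\lambda,x)$ is bounded by $C$. Differentiation in $\tau$ acts on $U_k$ as $-\varpi_k^2\partial_\theta+\sum_{j>k}\varsigma_jX_j$. By (11), (13) and (14), the second derivatives of $W$ involving $\tau$ are bounded by $CK^3$.

Define a vector field $a^0$ and a block diagonal matrix $b^0$ by

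$$
\begin{aligned}
a^0_j(\tau,x)&=-\bar\varsigma\,\xi_j+(\bar\varsigma-\varsigma_j(\tau))\,\chi_{R_0/\rho}(\xi_j)\,\xi_j,\\
b^0_j(\tau,x)&=\varpi_j(\tau)\,\chi_1\big((\Gamma_j(\tau)x)_{>j}\big)\,\chi_{R_0}(\xi_j)\,I .
\end{aligned}
$$

Neither depends on the hidden vectors. Both are $C$-Lipschitz in $(\tau,x)$, and so is $b^0b^{0\top}x$. We claim

$$
\partial_\tau W+a^0\cdot\nabla_xW-\tfrac12|b^{0\top}\nabla_xW|^2=0. \tag{15}
$$

If the factors $\chi_{R_0/\rho}$ and $\chi_{R_0}$ are replaced by one, (15) follows from (11). The factor $\chi_{R_0}$ changes nothing, by (13).

The factor $\chi_{R_0/\rho}$ matters only when $|\xi_j|>R_0/\rho$, and either $j=1$ or $\tau>j-2$. There $\nabla_{\xi_j}W=0$. For $j=1$ or $\tau\ge j-1$, this is (13). For $j\ge2$ and $j-2<\tau<j-1$, we have $\Delta_j\ge\rho$, so the cutoff in $U_{j-1}$ is zero. Thus $W$ equals $W_{j-1}$ evaluated with $j$th block $\Delta_j\xi_j$, whose norm exceeds $R_0$, and (13) applies again. This proves (15).

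Now charge $\Phi_K$ as a running cost over $K\le\tau\le2K$. Put

$$
\ell^0(\tau,x)=\partial_\lambda\Phi_K(\tau-K,x),\qquad
\mathcal W(\tau,\tau',x)=W(\tau,\tau'-K,x)-\Phi_K(\tau-K,x).
$$

For $\tau\le K$, the subtracted term is zero. For $\tau\ge K$, we have $b^0=0$ and $a^0\cdot\nabla_x\Phi_K=0$. Also $W=0$ when $\lambda\le0$. Consequently,

$$
\partial_\tau\mathcal W+\ell^0+a^0\cdot\nabla_x\mathcal W-\tfrac12|b^{0\top}\nabla_x\mathcal W|^2=0,\qquad\mathcal W(\tau,\tau,x)=0. \tag{16}
$$

**Step 5. The time-invariant problem.** Put $\kappa=2K/T$, $R=C_2\sqrt d/\kappa$ and $S=RK^3$, where $C_2$ is a large absolute constant. The state is $(s,x)\in\mathbb R\times E^K$. Write $\tau=2K+s/S$ and $b=b^0(\tau,x/R)$. The dynamics and state cost are

$$
\begin{aligned}
\dot s&=\kappa S,\qquad \dot x=\kappa R\,a^0(\tau,x/R)+bb^\top x+bu,\\
\tfrac12|c|^2&=C_3KR^2+\kappa^2R^2\ell^0(\tau,x/R)-\kappa R\,x\cdot a^0(\tau,x/R)-\tfrac12|b^\top x|^2 .
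\end{aligned}
$$

The last expression has the form $\kappa\bar\varsigma|x|^2+R^2(C_3K+\Xi(\tau,x/R))$, where $|\Xi|\le CK$ and $|\nabla\Xi|\le C\sqrt K$. For large $C_3$ we may therefore take

$$
c=\Big(\sqrt{2\kappa\bar\varsigma}\,x,\ R\sqrt{2C_3K+2\Xi(\tau,x/R)}\Big).
$$

This function is smooth and $C$-Lipschitz. Part 1 of the theorem follows.

Define

$$
v_t(s,x)=\tfrac12\big(s+\kappa S(T-t)\big)^2+\tfrac12|x|^2+\kappa R^2\,\mathcal W\big(\tau,\tau+\kappa(T-t),x/R\big)+C_3KR^2(T-t).
$$

On substitution, the left side of (2) equals $\kappa^2R^2$ times the left side of (16). Also $v_T=g$. The closed-loop vector field is smooth with linear growth, so the verification theorem [21] identifies $v$ as the value function.

By Step 4,

$$
\|\nabla^2v_t-I\|\le C\kappa\big(1+RK^3/S+R^2K^3/S^2\big)\le C\kappa .
$$

Since $\kappa\le2\gamma_1\delta$, a small $\gamma_1$ gives (3).

**Step 6. Hardness.** Take $x^\circ=(-2KS,0)$. At time zero this corresponds to $\tau=0$ and $\lambda=K$. By (12), $\varphi_0(x^\circ)=\kappa R\,m_\emptyset$.

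The first block of $-\nabla v_0(x^\circ)/(\kappa R)$ is $m_\emptyset$. Block $j\ge2$ has norm at most $19\Delta_j(0)=19\rho^{j-3/2}$. At this point $\partial_\lambda W=0$, and $\partial_\tau W=\frac12|m_\emptyset|^2$ by (15). The clock component therefore has size $|m_\emptyset|^2/(2K^3)$.

Since $\varepsilon\le|m_\emptyset|\le2\varepsilon$, the vector $-\nabla v_0(x^\circ)$ is $\frac1{40}$-aligned when $\rho$ is small. For large $C_2$, Lemma 1 applies with $L=2$ and $J=K$. This proves part 3. ∎

## Appendix E. Proof of Theorem 2

**Step 1. The model.** Let $n=\lfloor d/6\rfloor$. Apart from at most five idle coordinates, the state is $x=(\eta,\xi)\in E^2$. The two registers exchange names between stages, so that $\xi$ of stage $k$ is $\eta$ of stage $k+1$.

Let $R=C_2\sqrt d$ and $\mathsf R_k=R\vartheta^{k-1}$. Stage $k$ has the following phases, and the last two are omitted when $k=K$.

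| Phase | Duration | Dynamics | State cost |
|---|---|---|---|
| 1 | $1$ | $B=\sqrt2\,I$ on $\xi$ only | $0$ |
| 2 | $1$ | none | $\mathsf R_k^2\,\mathsf l_k(x/\mathsf R_k)$ |
| 3 | $\log(1/\vartheta)$ | $\dot x=-x$ | $0$ |
| 4 | $\log(1/\rho)$ | $\dot\eta=-\eta$ | $\frac12\lvert\eta\rvert^2$ |

Any remaining time is idle. When $\nu>0$ we will take $\vartheta=1$. Put $\hat\nu=\nu/R^2$.

Write the value function at the start and end of phase 1 as $\mathsf R_k^2w_{k-1}(x/\mathsf R_k)$ and $\mathsf R_k^2V_k(x/\mathsf R_k)$. The Hopf–Lax and Cole–Hopf formulas [21] give, up to additive constants,

$$
\begin{aligned}
w_{k-1}(\eta,\zeta)&=\mathcal M_{\hat\nu}\big(\tfrac14|\xi-\zeta|^2+V_k(\eta,\xi)\big),\\
V_k(\eta,\xi)&=\mathsf l_k(\eta,\xi)+\vartheta^2\big(w_k(\xi,\rho\eta)+\tfrac14(1-\rho^2)|\eta|^2\big)\quad(k<K),
\end{aligned} \tag{17}
$$

and $V_K=\mathsf l_K+g$.

Let $\pi$ be smooth, zero on $[0,2]$, with $0\le\pi''\le1$ and $\pi''=1$ on $[3,\infty)$. Put

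$$
P(\eta,\xi)=L_2\,\pi\Big(\sqrt{|\eta|^2/80^2+|\xi|^2/20^2}\Big),\qquad\Omega=\{|\eta|<320,\ |\xi|<80\}.
$$

The function $P$ is convex with bounded Hessian. It vanishes on $\{|\eta|\le80,\ |\xi|\le20\}$, and $\nabla^2P\succeq\gamma L_2I$ outside $\Omega$. Define

$$
\begin{aligned}
\bar V_k(\eta,\xi)&=\tfrac{L_1}2|\eta|^2+\tfrac14|\xi|^2+f_k(1,\eta,\xi)+\vartheta^{-2}Q_k(\eta,\xi)+P(\eta,\xi),\\
\bar w_k(\eta,\zeta)&=\tfrac{L_1}2|\eta|^2+\tfrac14|\zeta|^2+\vartheta^{-2}Z_k(\eta).
\end{aligned}
$$

The costs are

$$
\mathsf l_k(\eta,\xi)=\bar V_k(\eta,\xi)-\vartheta^2\bar w_k(\xi,\eta)+L_3\quad(k<K),\qquad\mathsf l_K=\bar V_K-g+L_3 .
$$

The constants $L_1,L_2,L_3$ are chosen large in this order, depending only on $\vartheta$. In particular, $\mathsf l_k\ge1$ and its Hessian is bounded. One basic query determines the germ of $\mathsf l_k$ at a point.

By (17), up to a constant,

$$
V_k=\bar V_k+G_k,\qquad G_K=0,\qquad G_k(\eta,\xi)=\vartheta^2(w_k-\bar w_k)(\xi,\rho\eta)\quad(k<K).
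$$

Let $\mathsf g_k=\sup_\Omega[G_k]$. Steps 2–4 form one backward induction on $k$.

**Step 2. Convexity.** Suppose $\mathsf g_k\le\frac1{24}$ and, if $k<K$, that $w_k$ is convex.

On $\Omega$, the $\xi\xi$ block of $\nabla^2(V_k-P)$ is at least $(\frac12-\frac18-\frac1{24})I=\frac13I$. Apart from the term $L_1I$, the other blocks are bounded by (P1). A large $L_1$ gives $\nabla^2V_k\succeq\frac14I$ on $\Omega$.

Outside $\Omega$, the function $V_k-\mathsf l_k$ is convex. The Hessian of $\mathsf l_k-P$ is bounded independently of $L_2$. A large $L_2$ gives $\nabla^2V_k\succeq\frac14I$ there too.

Now (6) gives $\nabla^2w_{k-1}\succeq\frac16I$. It also bounds the $\zeta\zeta$ block of this Hessian by $\frac12$, and the $\eta\eta$ block by $\sup\|\nabla_\eta^2V_k\|$. By (17) and the $\zeta\zeta$ bound for $w_k$, the latter is at most $\sup\|\nabla^2\mathsf l_k\|+1$. The Hessians of $w_{k-1}$ and $V_k$ are thus bounded uniformly in $k$.

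These bounds extend to intermediate times:

- In phase 1, use (6), with $\xi-\zeta$ as the integration variable for the upper bound.
- In phase 2, the value is a convex combination of its two endpoint values.
- In phase 3, the Hessian is multiplied by a number in $[\vartheta^2,1]$.
- In phase 4, the rescaled value is $w_k(\xi,e^{-t}\eta)+\frac14(1-e^{-2t})|\eta|^2$, where $t$ is the time remaining in the phase.

Hence $L^{-1}I\preceq\nabla^2v_t\preceq LI$, where $L$ depends only on $\vartheta$.

**Step 3. Error propagation.** For $(\eta',\eta)\in\Omega$, equation (17) gives $G_{k-1}(\eta',\eta)=\vartheta^2\mathcal M_{\hat\nu}\Psi$ up to a constant, where

$$
\Psi=\tfrac12|\xi|^2+f_k(1,\eta,\xi)+\vartheta^{-2}\big(Q_k(\eta,\xi)-Z_{k-1}(\eta)\big)+P(\eta,\xi)-\tfrac\rho2\langle\xi,\eta'\rangle+G_k(\eta,\xi).
$$

By Step 2, $\Psi$ meets the convexity and Hessian conditions of Lemma 2. Take $M=M_k(e;1,\eta)$. For $|e|\le\bar r$ we have $|M|\le20$. Since $|\eta|<80$, it follows that $P(\eta,M)=0$ and $(\eta,M)\in\Omega$. By (4),

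$$
\Theta=-\tfrac\rho2\langle M,\eta'\rangle+G_k(\eta,M),\qquad[\Theta]\le\Lambda_0(\rho+\mathsf g_k).
$$

By (P3), the constant $\Lambda_0\ge1$ is absolute and does not depend on $\vartheta$. As long as $\Lambda_0(\rho+\mathsf g_k)\le\bar r/8$ and $n\hat\nu\le\bar r^2/192$, Lemma 2 gives

$$
\mathsf g_{k-1}\le2\vartheta^2\Lambda_0(\rho+\mathsf g_k)+Ce^{-\gamma/\hat\nu}. \tag{18}
$$

The last term is absent when $\nu=0$.

**Step 4. Choice of parameters.** Let $\rho_0$ be a small absolute constant.

If $\nu=0$, take $\vartheta^2=1/(4\Lambda_0)$ and $\rho=\rho_0$. Then (18) gives $\mathsf g_k\le\rho_0$ for every $k$. Each stage has bounded duration, so we may take $K=\lfloor\gamma_1\min\{d,T\}\rfloor$.

If $\nu>0$, take $\vartheta=1$, $K=\lfloor\gamma_1\min\{d,\sqrt T\}\rfloor$ and $\rho=\rho_0(5\Lambda_0)^{-K}$. We have $\hat\nu\le1/(C_2^2d)$. For large $C_2$, the product $n\hat\nu$ is small and the last term of (18) is at most $\rho$. Hence $\mathsf g_k\le(5\Lambda_0)^{K-k}\rho\le\rho_0$. Each stage lasts $O(K)$, so all stages fit in $[0,T]$ when $\gamma_1$ is small.

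In both cases a small $\rho_0$ closes the induction. This proves parts 1 and 2.

**Step 5. Hardness.** At the origin, $|\nabla_\eta w_0|\le\vartheta^{-2}\mathsf g_0$ and $\nabla_\zeta w_0=-\frac12\mathsf E\xi$. By Lemma 2 and (P3),

$$
|\mathsf E\xi-m_\emptyset|\le4\Lambda_0\rho_0+\sqrt{12n\hat\nu}.
$$

Also $\nabla v_0(0)=R\nabla w_0(0)$ and $\varphi_0(0)=R\,\mathsf E\xi/\sqrt2$.

The constant $L$ does not depend on $\rho_0$ or $C_2$. For small $\rho_0$ and large $C_2$, both $-\nabla v_0(0)$ and $\varphi_0(0)$ are therefore $1/(10L^2)$-aligned, with the norms required by Lemma 1. Finally, a small $\gamma_1$ ensures $n\ge C_{\alpha,\beta}K$. Lemma 1 with $J=1$ proves part 3. ∎
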